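# Every Cleaning Method Is Biased: Finite-Sample Limits for FPR Estimation under Class-Conditional Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undetected fraud in a validation set distorts estimates of a model's false positive rate (FPR). Tittelfitz (2023) showed that relabeling the highest-scoring examples underestimates the FPR, and called for better cleaning methods. We determine how much better they can be. Suppose the data contain $m$ undetected frauds on average, and the odds that an apparently legitimate example is truly legitimate are everywhere at least $\gamma\ge0$. Counted in examples, the smallest worst-case bias of any cleaning method has order exactly $\min\{\sqrt m,1/\gamma\}$. A tuning-free method that uses the model's own scores attains it. If one cleaned set must serve $k$ models, with $3\le k\le m\gamma^2$, the optimal bias is $\sqrt k/\gamma$ up to logarithmic factors, and a logarithmic factor is unavoidable even for three models.

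**Keywords:** label noise, fraud detection, model validation, false positive rate, minimax bias, discrepancy

## 1 Introduction

Fraud data have features $x$, a true label $y$ and an observed label $y^*$, and some frauds are recorded as legitimate. A **cleaning method** changes some observed labels from $0$ to $1$, producing labels $c$. The FPR of a model $f$ at threshold $t$ is then estimated by the fraction of examples with $c=0$ that have $f>t$.

Tittelfitz (2023) analyzes the **direct method**, which flips the highest-scoring examples until the known fraud rate is reached. That paper proves that no comparable method underestimates the FPR by more. It recommends methods, such as micro-models, whose errors are less correlated with the score, but it does not say how small their bias can be.

We study this question for a sample of size $n$. We express bias as a number of examples, multiplying it by the expected number of legitimate ones. On this scale the direct method's bias is proportional to $n$ whenever its cleaning error is positive, because it reports no false positives at its own cutoff. Our main results (Theorems 5 and 6) are the following, up to constants depending only on the noise rate.

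| One cleaned set serves | Worst-case bias of every method is at least | Some method achieves |
|---|---|---|
| one model | $\min\{\sqrt m,\,1/\gamma\}$ | $\min\{\sqrt m,\,1/\gamma\}$ |
| $k$ models, $3\le k\le m\gamma^2$ | $\big(\sqrt k+\log(m\gamma^2)\big)/\gamma$ | $\sqrt k\,\log^2(m)/\gamma$ |

Thus some bias is inherent in cleaning. The results also qualify the advice to keep the cleaner separate from the model. The optimal method cleans with the very scores it validates, and for large $m\gamma^2$ no cleaning shared by three models can match it.

## 2 Background

### 2.1 Cleaning and subtracting

When fraud goes undetected at a known constant rate, there is an exactly unbiased FPR estimate. One counts the apparent false positives and subtracts a fixed multiple of the detected frauds above the threshold. The result can be negative, and it need not be monotone in the threshold.

A cleaned dataset never behaves this way, since it assigns a nonnegative number of legitimate examples to every region. This is the only property of cleaning that our lower bounds use. They therefore also apply to filtering and to any nonnegative reweighting.

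### 2.2 Existing work

Corrections by subtraction are standard in positive-unlabeled learning (Jain et al., 2017). Claesen et al. (2015) use the ranks of known positives as stand-ins for hidden ones, in order to bound the contingency table at each threshold. Our cleaning methods start from the same idea. Kiryo et al. (2017) bound the bias caused by clipping one subtracted risk estimate at zero, and Patra and Sen (2016) make a subtracted distribution function monotone. Dong et al. (2024) study the bias from turning given class probabilities into labels. We know of no earlier minimax rates for the bias of a relabeling.

It is known that a sign constraint can rule out unbiased estimation (Hirano and Porter, 2012; Jacob and Thiery, 2015). Lemma 1 is a quantitative statement of this kind, in a conditional form that can be summed along a random path.

For several models we borrow from discrepancy theory:

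- The Hadamard argument is classical (Spencer, 1985).
- Newman, Neiman and Nikolov (2012) proved that three orderings can force logarithmic discrepancy on every $\pm1$ vector. Following signs down a binary tree is also a known device (Kunisky, 2023). These results do not directly apply to bias vectors, whose entries are real and may vanish.
- Proposition 4 adapts the self-balancing walk of Alweiss, Liu and Sawhney (2021). Smirnov and Vershynin (2025) prove a related bound for thinning two samples from one distribution.

## 3 Theoretical Results and Intuition

We first isolate the source of the bias, then give two cleaning methods, and then state the main theorems. Proofs are in Appendix A.

### 3.1 Preliminaries

We observe $n$ independent examples $(x_i,y_i^*)$. The population fraud rate $\pi=p(y=1)\le1/4$ is known, and $n\pi$ is an integer. Given $y$, the features have distribution $P_y$. Legitimate examples have $y^*=0$. A fraud has $y^*=0$ with probability $r\in(0,1)$, independently of $x$. Put
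$$n_0=n(1-\pi),\qquad m=n\pi r\ge1,\qquad \kappa=\frac r{1-r}.$$
The expected numbers of legitimate examples, undetected frauds and detected frauds are $n_0$, $m$ and $m/\kappa$. The letter $C$ denotes constants depending only on $r$.

The pair $(P_0,P_1)$ has **overlap** $\gamma\in[0,1]$ if $n_0P_0\ge\gamma mP_1$ as measures. Equivalently,
$$p(y=0\mid x,y^*=0)\ge\gamma\,p(y=1\mid x,y^*=0).$$
Overlap $0$ is no restriction. We write
$$g=\max\{\gamma,m^{-1/2}\},\qquad\text{so that}\qquad 1/g=\min\{\sqrt m,1/\gamma\}.$$

A cleaning method sees the whole sample and the fixed models $f_1,\dots,f_k$, and may be randomized. Let $\widehat P$ be the empirical distribution of the examples left with $c=0$, or the zero measure if there are none. The bias is
$$\Delta FPR(f;t)=P_0(f>t)-\mathbb E\,\widehat P(f>t).$$
Let $B_k$ be the infimum of the numbers $B$ with the following property. For any feature space and any $k$ models, some method has $n_0|\Delta FPR(f_j;t)|\le B$ for all $j$, all $t\in\mathbb R$ and all pairs with overlap $\gamma$.

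For a set $A$, let $O(A)$ and $U(A)$ count its examples with $y^*=1$ and $y^*=0$. Let $O$ be the total number of detected frauds. A method is **calibrated** if it flips exactly $F=(n\pi-O)_+$ labels.

Our upper bounds use calibrated methods that know neither $r$ nor $\gamma$. Our lower bounds allow uncalibrated methods that know $r$, $\gamma$ and even $P_1$. Any examples used to train the cleaner count toward $n$.

### 3.2 Main Results

Consider a region containing about $1/g^2$ undetected frauds and $1/g$ legitimate examples. Random variation in the first count is as large as the second count, so the second cannot be estimated without bias by a nonnegative quantity. The first lemma adds that the direction of this bias can be predicted from the region's own parameter.

**Lemma 1.** *Let $1\le N\le mg^2$. On the feature space $\{0,\dots,N\}$ there are pairs $(P_0^\sigma,P_1)$ with overlap $\gamma$, indexed by $\sigma\in\{0,1,2\}^N$, and a product distribution for $\sigma$, with the following property. For any cleaning method, put*
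$$b_i(\sigma)=n_0\big(\mathbb E_\sigma\widehat P(i)-P_0^\sigma(i)\big),\qquad s_i=(-1)^{\sigma_i}.$$
*Then for every $i\ge1$,*
$$\mathbb E\big[s_i\,b_i(\sigma)\mid(\sigma_j)_{j\ne i}\big]\ge\frac1{2400\,g}.$$

For the upper bounds, give each detected fraud a **credit** of $F/O$ flips. When $O\ge1$, the credit in a set $A$ is $D(A)=F\,O(A)/O$. It suffices to spend the credit near where it arises.

**Lemma 2.** *For a calibrated method, let $z(A)$ be the expected number of flips in $A=\{f>t\}$ given the sample. Then*
$$n_0|\Delta FPR(f;t)|\le\mathbb E\big[\,|z(A)-D(A)|\,;\,O\ge1\big]+C.$$

The **queue method** does this for one model.

1. Sort the examples by decreasing score, breaking ties by index, and start with a balance of zero.
2. Go down the list. At a detected fraud, add $F/O$ to the balance. At any other example, if the balance is at least $1$, flip the label and subtract $1$.
3. Flip the lowest-scoring remaining examples with $y^*=0$ until there have been $F$ flips.

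**Proposition 3.** *For every model, threshold and pair with overlap $\gamma$, the queue method has $n_0|\Delta FPR(f;t)|\le C/g$.*

For several models we use a linear program, which we call the **joint method**. Choose weights $z_i\in[0,1]$ on the examples with $y^*=0$, summing to $F$, that minimize
$$\max_{j,t}\big|z(f_j>t)-D(f_j>t)\big|.$$
If $O=0$, take any feasible weights. To round them, lay intervals of lengths $z_i$ end to end and flip those hit by a uniformly shifted copy of the integers. This makes exactly $F$ flips, and flips example $i$ with probability $z_i$.

**Proposition 4.** *If $3\le k\le m\gamma^2$, the joint method has $n_0|\Delta FPR(f_j;t)|\le C\sqrt k\,\log^2(m)/\gamma$ for every $j$, every $t$ and every pair with overlap $\gamma$.*

We can now state the main theorems.

**Theorem 5.** *For one model,*
$$\frac1{2400}\min\{\sqrt m,1/\gamma\}\le B_1\le C\min\{\sqrt m,1/\gamma\}.$$

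The lower bound uses a model with only two scores. When $\gamma=0$, its true FPR has order $\sqrt m/n$, and the bias is a fixed fraction of that FPR however large the sample is.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for $3\le k\le m\gamma^2$,*
$$c_0\,\frac{\sqrt k+\log(m\gamma^2)}{\gamma}\le B_k\le C\,\frac{\sqrt k\,\log^2m}{\gamma}.$$

For the logarithmic term, we place the regions of Lemma 1 on the nodes of a binary tree. A combination of three models' biases adds the regional biases along one branch, with a plus sign at each right turn and a minus sign at each left turn. We choose the branch whose turns follow the signs $s_i$.

For fixed $\gamma>0$, therefore, $B_1$ stays bounded as $m$ grows while $B_3$ does not. A method that ignores the model, as micro-models do, is a shared cleaning for every $k$. Taking $k=\lfloor m\gamma^2\rfloor\ge3$ shows that its worst-case bias is at least of order $\sqrt m$, compared with $C/\gamma$ for the queue method.

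## 4 Conclusion and Summary

The direct method's bias, which is linear in the sample size, can be reduced to order $\min\{\sqrt m,1/\gamma\}$ examples and no further. What remains is at most of the order of the worst-case sampling error. Unlike sampling error, it persists when estimates from many validation sets are averaged. Reusing one cleaned set for several models increases it.

Our upper bounds need noise that is independent of the features, while the lower bounds extend to any larger class of noise. We have not determined the exact logarithmic factor in Theorem 6, or whether two models behave like one or like three.

## Appendix A. Proofs

**Proof of Lemma 1.** Put $h=1/(64g^2)$ and
$$a_0=gh,\qquad a_1=2gh,\qquad a_2=\frac{3+4g}{1+g}\,gh\le\frac72\,gh.$$
The numbers $\lambda_j=h+a_j$ satisfy
$$\lambda_1^2=\lambda_0\lambda_2,\qquad \lambda_0+\lambda_2-2\lambda_1=\frac{g^2h}{1+g}\le\frac1{64}.$$
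For $i\ge1$, set $mP_1(i)=h$ and $n_0P_0^\sigma(i)=a_{\sigma_i}$. Give the remaining mass to the point $0$. This is possible because $Nh\le m/64$ and $m\le n/4$, and it leaves $n_0P_0^\sigma(0)\ge n/2\ge m$. Since also $a_j\ge\gamma h$, every pair has overlap $\gamma$.

Fix $i$ and all coordinates of $\sigma$ except $\sigma_i$. Let $W\le n$ be the expectation of $U(\{0,i\})$, which does not depend on $\sigma_i$. Up to a factor free of $j$, the likelihood of the sample when $\sigma_i=j$ is
$$L_j=\lambda_j^{U(i)}(W-\lambda_j)^{U(0)}.$$
We have $W-\lambda_j\ge n/2$ and
$$(W-\lambda_1)^2-(W-\lambda_0)(W-\lambda_2)=W(\lambda_0+\lambda_2-2\lambda_1)\le n/64.$$
Hence $L_1^2\le(1+\frac1{16n})^nL_0L_2$. For every sample, then,
$$L_1\le e^{1/32}\sqrt{L_0L_2}\le\frac{31}{30}\Big(L_0+\frac{L_2}4\Big).$$

Let $(w_0,w_1,w_2)=(\frac{31}{30},1,\frac{31}{120})$. Multiplying the last inequality by $\widehat P(i)\ge0$ and summing over samples and the method's randomness gives
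$$\sum_j(-1)^jw_j\,\mathbb E_{\sigma_i=j}\widehat P(i)\ge0.$$
Therefore
$$\sum_j(-1)^jw_j\,b_i\big|_{\sigma_i=j}\ \ge\ a_1-\frac{31}{30}\Big(a_0+\frac{a_2}4\Big)\ \ge\ \frac{gh}{16}=\frac1{1024\,g}.$$
Draw the coordinates of $\sigma$ independently, with probabilities proportional to $w_j$. The claim follows because $1024(w_0+w_1+w_2)<2400$. ∎

**Proof of Lemma 2.** If $Y$ has mean $-\mu<0$, the inequality $y_+\le(y+\mu)^2/(4\mu)$ gives
$$\mathbb E\,Y_+\le\operatorname{Var}(Y)/(4\mu).\tag{1}$$
The binomial variable $O$ has mean $m/\kappa=n\pi-m$ and variance at most $m/\kappa$. Thus
$$\mathbb E(O-n\pi)_+\le\frac1{4\kappa},\qquad n\pi\,p(O=0)\le\frac mr\,e^{-m/\kappa}\le C.\tag{2}$$

A calibrated method leaves $n_0-(O-n\pi)_+$ examples with $c=0$. So $n_0\widehat P(A)$ differs from the number left in $A$ by at most $(O-n\pi)_+$. The expected number left in $A$ is
$$n_0P_0(A)+mP_1(A)-\mathbb E\,z(A).$$
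Given $O$, the detected frauds have distribution $P_1$, so
$$\mathbb E[D(A);O\ge1]=P_1(A)\big(m+\mathbb E(O-n\pi)_+-n\pi\,p(O=0)\big).$$
Finally, $\mathbb E[z(A);O=0]\le n\pi\,p(O=0)$. Combining these facts with (2) proves the lemma. ∎

**A coupling for both propositions.** By overlap, $P_0$ is a mixture that has $P_1$ as a component with weight $\gamma m/n_0$. Let $S$ consist of all frauds and all legitimate examples drawn from that component. The set $S$ is used only in the analysis. It contains every detected fraud, and $\mathbb E|S|\le Cm$. Given $S$ and all features, the labels $y_i^*$ for $i\in S$ are independent Bernoulli variables with mean
$$q=\frac1{1+\kappa(1+\gamma)}.$$

Put $\kappa'=\kappa(1+g/2)$ and
$$Z=(F-\kappa'O)_+=\big(n\pi-(1+\kappa')O\big)_+.$$
The variable $n\pi-(1+\kappa')O$ has mean $-gm/2$ and variance at most $Cm$. By (1),
$$\mathbb E\,Z\le C/g.\tag{3}$$

**Proof of Proposition 3.** Suppose $O\ge1$, and let $R_j$ be the balance after position $j$. If $A=\{f>t\}$ occupies the first $j$ positions, step 2 makes $D(A)-R_j$ flips there, and step 3 makes at most $R_n$ more. Hence
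$$|z(A)-D(A)|\le R_j+R_n.$$

Consider the last example with $y^*=0$, at or before position $j$, that step 2 left unflipped. Let $I$ be the positions after it up to $j$, or all of the first $j$ positions if there is no such example. The balance on entering $I$ is below $1$, and every example in $I$ with $y^*=0$ is flipped. With $\xi_i=\kappa'y_i^*-(1-y_i^*)$, this gives
$$R_j\le1+D(I)-U(I)\le1+Z+\sum_{i\in I\cap S}\xi_i.\tag{4}$$

Condition on $S$ and the features, which fixes the order and $j$. Then $\mathbb E\xi_i=q\kappa(g/2-\gamma)$. Write $\xi_i=Y_i+q\kappa(g-\gamma)$. The $Y_i$ are independent, have mean $-\mu$ with $\mu=q\kappa g/2$, and lie in an interval of length $1+\kappa'$.

By Hoeffding's lemma, $\mathbb E e^{aY_i}\le1$ for $a=8\mu/(1+\kappa')^2$. Read the $Y_i$ backward from position $j$. By the maximal inequality for nonnegative supermartingales, their largest partial sum exceeds $u>0$ with probability at most $e^{-au}$. Its expectation is therefore at most $1/a\le C/g$.

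The terms $q\kappa(g-\gamma)$ contribute at most $C(g-\gamma)m$ in expectation. This is zero if $g=\gamma$, and is otherwise at most $C\sqrt m=C/g$. By (3) and (4), $\mathbb E[R_j;O\ge1]\le C/g$, and the same argument applies to $R_n$. Lemma 2 completes the proof. ∎

**Proof of Proposition 4.** Here $g=\gamma$. We bound the optimum of the linear program by constructing a feasible point. The construction may use $S$, since the program's solution is at least as good. Condition on $S$ and the features. We may assume $\nu=|S|\ge1$, since otherwise $O=0$.

*Step 1: encoding the thresholds.* Let $\ell=\lceil\log_2\nu\rceil+1$. Rank $S$ by each model, and introduce one coordinate for each model and each dyadic interval of ranks. Each $i\in S$ lies in $k\ell$ of these intervals. Let $v_i$ be its incidence vector divided by $\sqrt{k\ell}$, so $\|v_i\|=1$.

There are at most $k\nu$ nonempty sets $A=S\cap\{f_j>t\}$. Each is a disjoint union of at most $\ell$ dyadic intervals. Hence $\mathbf 1_A(i)=\langle u_A,v_i\rangle$ for a vector with $\|u_A\|\le\ell\sqrt k$.

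*Step 2: a balancing walk.* Put
$$K=4+2\kappa,\qquad L=\log(2k\nu^2),\qquad \beta=\frac{\gamma^2}{64KL},\qquad \bar z=\frac{q\kappa'}{1-q}=\frac{1+\gamma/2}{1+\gamma}.$$
Note that $\beta\le1$ and $3/4\le\bar z\le1-\gamma/4$. Start from $w=0$ and process $S$ in index order:

- If $y_i^*=1$, add $\kappa'v_i$ to $w$.
- If $y_i^*=0$, set $z_i'=\bar z+\beta\langle w,v_i\rangle$ and subtract $z_i'v_i$ from $w$.

Set $z_i'=0$ outside $S$. At the end, $\langle u_A,w\rangle=\kappa'O(A)-z'(A)$.

We claim that at every step
$$\mathbb E\,e^{\langle u,w\rangle}\le e^{K\|u\|^2/\beta}\qquad\text{whenever }\|u\|\le1/K.\tag{5}$$
This holds initially. For the step at $i$, let $s=\langle u,v_i\rangle$, so that $\|u-\beta sv_i\|^2\le\|u\|^2-\beta s^2$. Since $y_i^*$ is independent of the current $w$, induction bounds the new expectation by
$$e^{K\|u\|^2/\beta}\Big[q\,e^{\kappa's}+(1-q)\,e^{-\bar zs-Ks^2}\Big].$$
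Both exponents in the bracket have absolute value at most $1$, and $|\bar zs+Ks^2|\le2|s|$. Apply $e^x\le1+x+x^2$. The linear terms cancel, and the bracket is at most
$$1+(1-q)s^2(\bar z\kappa'+4-K)\le1.$$
This proves (5).

*Step 3: the size of the walk.* Let $a=\gamma/(8K)$. By (5), $\mathbb E e^{a\langle u,w\rangle}\le e^L$ for every unit vector $u$. Since $a\gamma/(4\beta)=2L$, Markov's inequality gives
$$p\big(\beta|\langle w,v_i\rangle|>\gamma/4\big)\le2e^{-L}.$$
So all $z_i'$ lie in $[0,1]$, except with probability at most $1/\nu$. On that exceptional event replace $z'$ by zero, which makes every error at most $\kappa'\nu$.

Let $\Lambda=\max_A|z'(A)-\kappa'O(A)|$. Applying Jensen's inequality to the exponential moments in the at most $2k\nu$ directions $\pm u_A/\|u_A\|$ gives
$$\mathbb E\Lambda\le\ell\sqrt k\,\frac{L+\log(2k\nu)}a+\kappa'\le\frac{C\sqrt k}{\gamma}\log^2(e+2k\nu).$$
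The right side is concave in $\nu$. Since $\mathbb E\nu\le Cm$ and $3\le k\le m$, removing the conditioning gives $\mathbb E\Lambda\le C\sqrt k\log^2(m)/\gamma$.

*Step 4: calibration.* When $O\ge1$, multiply $z'$ by $\min\{1,F/(\kappa'O)\}$. The resulting weights are within $\Lambda+Z$ of $D$ on every threshold set, including the whole sample. Now only raise, or only lower, the weights within $[0,1]$ until their sum is $F$. This is possible because $0\le F\le n-O$, and it changes the weight of any set by at most $\Lambda+Z$.

The optimum of the program is thus at most $2(\Lambda+Z)$. The result follows from (3) and Lemma 2. ∎

**Proof of Theorem 5.** The upper bound is Proposition 3. For the lower bound, apply Lemma 1 with $N=1$, $f(x)=x$ and $t=1/2$. Some $\sigma$ has
$$n_0|\Delta FPR(f;t)|=|b_1(\sigma)|\ge\frac1{2400\,g}.\qquad∎$$

**Proof of Theorem 6.** The upper bound is Proposition 4. Put $\delta=1/(2400\gamma)$. In both constructions below, the point $0$ receives score $0$ from every model. For $t\ge0$ we write
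$$E_j(t)=\sum_{i\ge1}b_i(\sigma)\,\mathbf 1\{f_j(i)>t\}=-n_0\,\Delta FPR(f_j;t).$$

*The logarithmic term.* Let $d=\lfloor\log_2(m\gamma^2+1)\rfloor$ and apply Lemma 1 with $N=2^d-1$. Identify the points $1,\dots,N$ with the half-open dyadic intervals $I\subseteq[0,1)$ of depths $0,\dots,d-1$. Let $f_1(I)$, $f_2(I)$ and $f_3(I)$ be the left endpoint, right endpoint and midpoint of $I$. For $t\in[0,1)$,
$$\mathbf 1\{f_1(I)>t\}+\mathbf 1\{f_2(I)>t\}-2\cdot\mathbf 1\{f_3(I)>t\}=\begin{cases}+1,&t\text{ in the right half of }I,\\-1,&t\text{ in the left half of }I,\\0,&t\notin I.\end{cases}$$

Starting at $[0,1)$, move from $I$ to its right half if $s_I=+1$, and to its left half otherwise. Let $t(\sigma)$ be the left endpoint of the interval reached after $d$ moves. At $t=t(\sigma)$,
$$E_1(t)+E_2(t)-2E_3(t)=\sum_I\mathbf 1\{I\text{ is visited}\}\,s_I\,b_I(\sigma).$$
Whether $I$ is visited depends only on the coordinates of $\sigma$ at its strict ancestors. By Lemma 1, the expectation of the right side is at least
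$$\delta\sum_Ip(I\text{ is visited})=d\delta.$$
Hence some $\sigma$ and $j$ have $|E_j(t(\sigma))|\ge d\delta/4$. It follows that
$$B_k\ge B_3\ge d\delta/4\ge\delta\log_2(m\gamma^2)/8.$$

*The square-root term.* Let $N>k/2$ be the largest power of two not exceeding $k$. Let $H$ be an $N\times N$ Hadamard matrix whose first row is all ones, and put $f_j(i)=(1+H_{ji})/2$.

Summing Lemma 1 over $i$ shows that some $\sigma$ has $\|b\|_1\ge N\delta$. For this $\sigma$,
$$\|Hb\|_\infty\ge\frac{\|Hb\|_2}{\sqrt N}=\|b\|_2\ge\sqrt N\,\delta.$$
Since $(Hb)_j=2E_j(1/2)-E_1(1/2)$, we get $B_k\ge\delta\sqrt{k/2}\,/3$. Averaging the two lower bounds proves the theorem. ∎
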